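# Decidability of $\mathcal{ALCNR}$-Knowledge Bases by Inverse Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchheit, Donini and Schaerf (1993) proved that satisfiability of $\mathcal{ALCNR}$-knowledge bases is decidable in nondeterministic exponential time. Their theorem allows general inclusions under descriptive semantics, assertions on uniquely named individuals, and numbers written in binary. We give a short, self-contained proof of it, with the same bound on the number of elements of a model. From an arbitrary model we keep a bounded number of elements of each kind. The new successors of an element are the inverse image of its old successors under a suitable injection. The verification is a single induction with one non-trivial case. It needs no calculus, tree models, automata, integer programming or decidability result for another logic. As a corollary we also recover the known deterministic exponential time bound.

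## 1. Introduction

A terminological knowledge base describes a domain at two levels. Its TBox states general relationships between classes, called *concepts*, and its ABox states facts about particular individuals. Four questions are commonly asked of such a knowledge base (KB):

1. *KB-satisfiability*: does it have a model?
2. *Concept Satisfiability*: can a given concept have an instance?
3. *Subsumption*: must every instance of one concept be an instance of another?
4. *Instance Checking*: must a given individual belong to a given concept?

Buchheit, Donini and Schaerf (1993) showed that these problems are decidable for the language $\mathcal{ALCNR}$, even when the TBox contains arbitrary, possibly cyclic, inclusions. Their main result is the decidability of the first problem (their Theorem 3.11), to which the others reduce. They also obtain nondeterministic exponential time (their Theorem 3.12), and models with $O(2^{2n})$ elements for a KB of size $n$. The proof uses seven propagation rules, a strategy for applying them, and a blocking condition, with separate arguments for invariance, stability, model construction and termination. Later proofs cover richer languages and go through tree automata, integer constraints or quantifier elimination.

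The difficulty lies in counting. One cannot shrink a model by merging similar elements, since two successors of an element may become one. Nor can one simply discard elements, since they may be needed as successors.

In this paper we discard elements, and let each surviving element choose its own substitutes for the successors it has lost. The choices of different elements never conflict, because the language looks at a role only from its first argument. Each choice is recorded by an injection, and roles are defined as inverse images under it. This one definition takes care of at-least restrictions, at-most restrictions, role conjunction and the ABox. The results are known; our contribution is the proof.

Section 2 fixes the language and the notation. Section 3 proves the theorem. Section 4 compares the proof with earlier ones and credits the ideas it draws on. Section 5 discusses its scope.

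## 2. Preliminaries

In this section we recall the definitions and write all quantifiers and number restrictions in one form.

### 2.1 Concept Languages

Let $A$ range over concept names, $P, P_1, P_2, \ldots$ over role names, and $q$ over nonnegative integers. The concepts and roles of $\mathcal{ALCNR}$ are given by

$$
\begin{aligned}
C, D &\longrightarrow A \mid \top \mid \bot \mid C \sqcap D \mid C \sqcup D \mid \neg C \mid \forall R.C \mid \exists R.C \mid (\geq q\,R) \mid (\leq q\,R)\\
R &\longrightarrow P_1 \sqcap \cdots \sqcap P_l
\end{aligned}
$$

An *interpretation* $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$. It assigns a subset $A^{\mathcal I}$ of the domain to each concept name, and a binary relation $P^{\mathcal I}$ on the domain to each role name. The symbols $\top, \bot, \sqcap, \sqcup, \neg$ denote the domain, the empty set, intersection, union and complement. We write $R^{\mathcal I}(d) = \{e \mid (d,e) \in R^{\mathcal I}\}$ for the set of *$R$-successors* of $d$, and $\sharp X$ for the cardinality of $X$.

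It is convenient to use the auxiliary constructor $(\geq q\,R.C)$, which we call a *restriction*:

$$
(\geq q\,R.C)^{\mathcal I} = \{d \in \Delta^{\mathcal I} \mid \sharp(R^{\mathcal I}(d) \cap C^{\mathcal I}) \geq q\}.
$$

The usual meaning of the remaining constructors is then expressed by

$$
\begin{aligned}
\exists R.C &\equiv (\geq 1\,R.C), & (\geq q\,R) &\equiv (\geq q\,R.\top),\\
\forall R.C &\equiv \neg(\geq 1\,R.\neg C), & (\leq q\,R) &\equiv \neg(\geq q{+}1\,R.\top).
\end{aligned}
\tag{1}
$$

### 2.2 Knowledge Bases

An *$\mathcal{ALCNR}$-knowledge base* $\Sigma = \langle \mathcal T, \mathcal A\rangle$ consists of a finite set $\mathcal T$ of *inclusions* $C \sqsubseteq D$ and a finite set $\mathcal A$ of *assertions* $C(a)$ and $R(a,b)$, where $a, b$ are *individuals*. An interpretation maps the individuals in use to pairwise distinct elements (Unique Name Assumption). We call these elements *named*.

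The interpretation $\mathcal I$ is a *model* of $\Sigma$ if $C^{\mathcal I} \subseteq D^{\mathcal I}$, $a^{\mathcal I} \in C^{\mathcal I}$ and $b^{\mathcal I} \in R^{\mathcal I}(a^{\mathcal I})$ hold for the statements of $\Sigma$ of the three respective forms. Every such interpretation counts as a model, even when $\mathcal T$ is cyclic (descriptive semantics). $\Sigma$ is *satisfiable* if it has a model.

Problems 2–4 reduce to KB-satisfiability or to its complement:

- $C$ is nonempty in some model of $\Sigma$ iff $\Sigma$ is satisfiable together with $\top \sqsubseteq \exists Q.C$, where $Q$ is a new role name. (Interpret $Q$ as the total relation.)
- $C$ is subsumed by $D$ iff $C \sqcap \neg D$ is empty in every model of $\Sigma$.
- $a$ is an instance of $C$ iff $\Sigma$ is unsatisfiable together with $(\neg C)(a)$.

From now on we fix a knowledge base $\Sigma$ of size $n$, with numbers in binary and with $k$ individuals. We rewrite its concepts by (1), so that they use only Boolean constructors and restrictions. Let

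$$
E_i = (\geq q_i\,R_i.C_i), \qquad i = 1, \ldots, r,
$$

be the restrictions that now occur in $\Sigma$, at any depth, and let

$$
m = \max(1,\ q_1 + \cdots + q_r).
$$

Each $E_i$ comes from its own quantifier symbol or numeral in the input, of some length $b_i \geq 1$, and $q_i \leq 2^{b_i}$. Since $b_1 + \cdots + b_r \leq n$, we have $r \leq n$ and $m \leq 2^n$. Clearly $k \leq n$.

## 3. Decidability Result

In Subsection 3.1 we turn an arbitrary model into a small one. In Subsection 3.2 we derive decidability and the time bounds.

### 3.1 The construction and its correctness

Let $\mathcal I$ be a model of $\Sigma$, finite or infinite. Partition $\Delta^{\mathcal I}$ into *classes* as follows. Each named element is a class by itself. Two unnamed elements are in the same class iff they belong to the same sets among $C_1^{\mathcal I}, \ldots, C_r^{\mathcal I}$. Thus every $C_i^{\mathcal I}$ is a union of classes.

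Choose $\min(m, \sharp K)$ elements from each class $K$, and let $\Delta'$ be the set of chosen elements. It is nonempty, it contains the named elements, and $\sharp\Delta' \leq k + m\,2^r$.

**Lemma 3.1 (Substitution)** *For every $d \in \Delta'$ there is an injection $g_d : \Delta' \to \Delta^{\mathcal I}$ such that:*

1. *$g_d(e)$ is in the class of $e$, for every $e \in \Delta'$;*
2. *whenever $d \in E_i^{\mathcal I}$, the image of $g_d$ contains at least $q_i$ elements of $R_i^{\mathcal I}(d) \cap C_i^{\mathcal I}$.*

*Proof.* For each $i$ with $d \in E_i^{\mathcal I}$, pick $q_i$ elements of $R_i^{\mathcal I}(d) \cap C_i^{\mathcal I}$. Together they form a set $W$ with at most $m$ elements. For each class $K$ we have

$$
\sharp(W \cap K) \ \leq\ \min(m, \sharp K) \ =\ \sharp(\Delta' \cap K).
$$

Enlarge $W \cap K$ to a subset of $K$ with exactly $\sharp(\Delta' \cap K)$ elements, and let $g_d$ map $\Delta' \cap K$ bijectively onto that subset. $\square$

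We define an interpretation $\mathcal J$ with domain $\Delta'$ by

$$
a^{\mathcal J} = a^{\mathcal I}, \qquad A^{\mathcal J} = A^{\mathcal I} \cap \Delta', \qquad P^{\mathcal J}(d) = g_d^{-1}\big(P^{\mathcal I}(d)\big).
$$

In words, $e$ plays for $d$ the part that $g_d(e)$ played in $\mathcal I$. Inverse images commute with intersections, so for every role $R$ and every $d \in \Delta'$,

$$
R^{\mathcal J}(d) = g_d^{-1}\big(R^{\mathcal I}(d)\big). \tag{2}
$$

**Example 3.2** Let $\Sigma$ consist of the inclusion $\top \sqsubseteq (\geq 2\,P) \sqcap (\leq 2\,P)$, and let $\mathcal I$ be the infinite binary tree. There is one class, and $m = 2 + 3$, so $\Delta'$ consists of any five nodes. For each $d \in \Delta'$, the image of $g_d$ contains both children of $d$. Their two preimages are the successors of $d$ in $\mathcal J$. By contrast, neither collapsing the class to a point nor restricting the tree to a finite set of nodes gives a model. $\square$

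**Lemma 3.3 (Preservation)** *For every concept $C$ occurring in $\Sigma$, at any depth, $C^{\mathcal J} = C^{\mathcal I} \cap \Delta'$.*

*Proof.* By induction on $C$. The claim holds by definition for concept names, $\top$ and $\bot$, and it is preserved by $\sqcap$, $\sqcup$ and $\neg$.

Let $C = E_i$ and $d \in \Delta'$. By the induction hypothesis and Lemma 3.1.1,

$$
C_i^{\mathcal J} = C_i^{\mathcal I} \cap \Delta' = g_d^{-1}(C_i^{\mathcal I}).
$$

Together with (2), this gives

$$
R_i^{\mathcal J}(d) \cap C_i^{\mathcal J} = g_d^{-1}\big(R_i^{\mathcal I}(d) \cap C_i^{\mathcal I}\big).
$$

If $d \in E_i^{\mathcal I}$, the right-hand side has at least $q_i$ elements, by Lemma 3.1.2. If $d \notin E_i^{\mathcal I}$, it has fewer than $q_i$ elements, because $g_d$ is injective. Hence $d \in E_i^{\mathcal J}$ iff $d \in E_i^{\mathcal I}$. $\square$

**Theorem 3.4 (Small model)** *Every satisfiable $\mathcal{ALCNR}$-knowledge base of size $n$ has a model with at most $n + 2^{2n}$ elements.*

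*Proof.* The individuals are interpreted in $\mathcal J$ as in $\mathcal I$, so they remain distinct. By Lemma 3.3, $\mathcal J$ satisfies the inclusions and the assertions $C(a)$ of $\Sigma$. Every $g_d$ fixes the named elements, since they are alone in their classes. By (2), $\mathcal J$ therefore satisfies the assertions $R(a,b)$ as well. Finally, $\sharp\Delta' \leq k + m\,2^r \leq n + 2^{2n}$. $\square$

### 3.2 Decidability and complexity

**Theorem 3.5 (Decidability and time complexity)** *Satisfiability of $\mathcal{ALCNR}$-knowledge bases is decidable. It can be checked in nondeterministic exponential time, with numbers written in binary.*

*Proof.* Guess an interpretation of the symbols of $\Sigma$ on at most $N = n + 2^{2n}$ elements. This takes $O(nN^2)$ bits. Compute the extensions of the concepts of $\Sigma$ from the inside out, and check the statements of $\Sigma$. This takes time polynomial in $N$. By Theorem 3.4, some guess succeeds iff $\Sigma$ is satisfiable. Trying all the finitely many guesses gives a decision procedure. $\square$

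This completes the proof of the main theorem.

Buchheit et al. left a deterministic exponential time procedure for future work, and such procedures have since been found (see Tobies, 2001). For comparison with those results, we note that one follows from Theorem 3.4 by the elimination method of Pratt (1979).

**Corollary 3.6 (Deterministic time)** *Satisfiability of an $\mathcal{ALCNR}$-knowledge base of size $n$, with numbers in binary, can be decided in deterministic time $2^{O(n^2)}$.*

*Proof.* Let $S$ be the set of the $O(n)$ concepts occurring in $\Sigma$, at any depth. A *type* is a subset of $S$ which, read as a truth assignment on $S$, respects $\top, \bot, \sqcap, \sqcup, \neg$, and which contains $D$ whenever it contains $C$ and $C \sqsubseteq D$ is in $\mathcal T$.

Let $U$ consist of the individuals and of the pairs $(t,j)$, where $t$ is a type and $1 \leq j \leq N$. A *labelling* $\tau$ assigns a type to each element of $U$, with $\tau(t,j) = t$ and with $C \in \tau(a)$ for all $C(a) \in \mathcal A$. Given $\tau$ and $X \subseteq U$, call $d \in X$ *supported in $X$* if there are sets $P(d) \subseteq X$, one for each role name of $\Sigma$, that satisfy the following conditions, with role conjunction read as intersection:

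1. for each $i$, $E_i \in \tau(d)$ iff at least $q_i$ elements $e \in R_i(d)$ have $C_i \in \tau(e)$;
2. $b \in R(d)$ whenever $R(d,b) \in \mathcal A$.

For each labelling, start with $X = U$ and delete unsupported elements until none is left. Accept if some final $X$ is nonempty and contains all the individuals.

Suppose the procedure accepts. On the domain $X$, interpret individuals as themselves, concept names according to $\tau$, and role names by the sets $P(d)$. By induction, using condition 1 for restrictions, each $C \in S$ has extension $\{d \in X \mid C \in \tau(d)\}$. The definitions of type and labelling, with condition 2, then show that this is a model of $\Sigma$.

Conversely, suppose $\Sigma$ is satisfiable, and take a model with at most $N$ elements. Each element has a type, the set of concepts of $S$ to which it belongs. Rename the named elements as their individuals, and label them with their types. Rename the other elements as distinct pairs $(t,j)$, where $t$ is their type. The domain becomes a set $Y \subseteq U$ whose elements are supported in every $X \supseteq Y$. None of them is ever deleted, so the procedure accepts.

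It remains to test support. The test fails if condition 2 requires an individual outside $X$. Otherwise scan the elements $e$ of $X$, and for each consider the at most $2^n$ ways of placing it in the sets $P(d)$ that agree with condition 2. Keep only the attainable vectors of the $r$ counts in condition 1, with the $i$-th count capped at $q_i$. There are at most $\prod_i (q_i+1) \leq 2^{2n}$ such vectors. Then $d$ is supported iff some final vector reaches $q_i$ for exactly those $i$ with $E_i \in \tau(d)$.

Since $\sharp U = 2^{O(n)}$, each labelling takes time $2^{O(n)}$. There are $2^{O(n^2)}$ labellings. $\square$

## 4. Relation to previous work

We first compare the proof of Theorem 3.5 with other routes to decidability, and then indicate where its ideas come from.

### 4.1 Reasoning Techniques

Buchheit et al. (1993) build a model step by step. They must therefore show that their rules preserve satisfiability, that later steps do not invalidate blocking, and that the process stops. We start from a finished model and modify it once, so these questions do not arise.

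Tobies (2001) obtains the optimal deterministic exponential bound for a language that extends $\mathcal{ALCNR}$ and includes inverse roles. The argument uses tree models, a translation into tree automata with their emptiness test, and a further step for the ABox. Rudolph, Krötzsch and Hitzler (2012) use type elimination, after a sequence of reductions to a language without number restrictions.

Another family of proofs treats counting arithmetically. Baader (2017) and Baader, Bednarczyk and Rudolph (2020) combine types with a decision procedure for Boolean algebra with Presburger arithmetic. Pratt-Hartmann (2021) proves the finite model property for the fluted fragment with counting, in whose two-variable part our knowledge bases can be expressed. Kojelis (2024) simplifies the analysis of that fragment. His proof for two variables passes through a normal form, homogeneous models, and a system of Diophantine inequalities. It translates between models and solutions in both directions and then applies the NP bound for integer programming. The only counting in our construction is the inequality in Lemma 3.1.

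Finally, one can translate into a logic already known to be decidable. Two-variable logic with counting is one target (Grädel, Otto, & Rosen, 1997; see Tobies, 2000). Wernhard (2015) uses monadic logic, and decides knowledge bases of the related language $\mathcal{ALCOQH}$ through Behmann's second-order quantifier elimination. Such translations are short, but they leave the decision problem to the theorem about the target logic.

Several of these methods handle constructors that ours does not. For $\mathcal{ALCNR}$, however, each introduces an intermediate formalism, which has to be related to models and then decided. Section 3.1 passes directly from one model to another and uses no outside result.

### 4.2 Small Model Constructions

The ingredients of the construction have clear precedents.

- Grouping elements by the formulae they satisfy is the filtration method of modal logic. Buchheit et al. (1993, end of Section 3.2) remark that their calculus resembles a filtration in which elements required to be distinct stay apart. Section 3.1 can be read as a direct realization of that remark.
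- Cutting each class down to a fixed size is the classical argument for monadic logic with equality, which goes back to Löwenheim (1915) and Behmann (1922).
- Keeping several elements of each type and redirecting witnesses to them is the method of Grädel, Kolaitis and Vardi (1997) for two-variable logic without counting.
- Bounding the number of witnesses by the sum of the thresholds is standard in graded modal logic (e.g., Kazakov & Pratt-Hartmann, 2009, Lemma 6).
- Without inverse roles, the edges leaving different elements can be rewired independently. This observation is the closest to our argument. It is explicit in Kojelis (2024, Section 3), where it serves to make a model homogeneous on an unchanged domain. It also underlies the reductions of Wernhard (2015) and of Baader et al. (2020).

What we add is to carry out the cutting and the rewiring in one step, through Equation (2), so that no further decision problem remains. We have not seen the proof in this form, although an argument this elementary may have been noticed before.

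## 5. Discussion

The proof of Theorem 3.4 uses little about the language, and three extensions need no new argument. Qualified number restrictions are already covered, since the concepts $C_i$ were arbitrary. Enumerated sets of individuals (ONE-OF) form one more base case in Lemma 3.3, since $\Delta'$ contains all named elements. Unions and complements of roles satisfy (2), since inverse images commute with all Boolean operations.

Theorems 3.4 and 3.5 therefore hold with all these constructors added. Buchheit et al. proposed the first two for further study, and decidability with all three is by now known (e.g., from Pratt-Hartmann, 2021). We claim Corollary 3.6 only for $\mathcal{ALCNR}$.

The construction gives no control over the edges entering an element, so it does not apply to inverse roles. This limit is unavoidable: with inverse roles, number restrictions and inclusions, a satisfiable knowledge base may have only infinite models.

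Finally, we have reproved the decidability theorem and its bounds, not the correctness of the original calculus. For implementation, a goal-directed calculus remains a better starting point than the enumeration of interpretations.
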